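# Minimax Vector-Valued Least-Squares Regression by Multilevel Rank Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much output regularity can help in least-squares regression with Hilbert-valued outputs. We construct a multilevel reduced-rank estimator and bound its excess risk in terms of four spectra: those of the signal, the regression operator, the features and the noise. For sub-Gaussian noise and arbitrary spectra, the bound is minimax optimal up to a universal factor and an additive term of order $\log n/n$. It strengthens the main theorem of Brogat-Motte et al. (2022), without its three output regularity conditions or its restriction on the rank. In their setting our estimator needs no tuning, and it can be polynomially more accurate than theirs. We also improve the guarantee for their own estimator.

## 1 Introduction

Regression with values in a Hilbert space arises in multi-task learning, operator learning and surrogate methods for structured prediction. Kernel ridge regression treats all output directions alike and therefore pays for all of the noise. When the signal is concentrated and the noise is spread out, one expects to do better.

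Brogat-Motte, Rudi, Brouard, Rousu and d'Alché-Buc (2022) quantified this in the model $y=H\phi(x)+\epsilon$, with bounded outputs and noise independent of $x$. Let $C$, $M=HCH^*$ and $E$ be the second-moment operators of the features, the signal and the noise. They assume

$$\operatorname{Tr}M^\alpha<\infty,\qquad HH^*\preceq c_2M^{1-\beta},\qquad c_3M^{1-\gamma}\preceq E. \tag{1}$$

Their estimator projects ridge regression onto an estimated subspace of dimension $p$. With probability $1-3\delta$ and up to problem-dependent constants, its excess risk is at most

$$\Big(\sqrt{\frac{S_p(E)}n}+\frac pn\Big)\log^2\frac n\delta+\operatorname{Tr}(M^\alpha)\,\mu_{p+1}(M)^{1-\alpha}. \tag{2}$$

Here $\mu_j$ denotes the $j$-th largest eigenvalue and $S_p=\sum_{j\le p}\mu_j$. The bound requires large $n$ and $\mu_{p+1}(M)\ge c_8\log^8(8/\delta)\,n^{-1/(1+\beta)}$. No lower bound is given.

We make three contributions.

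The first is an estimator that selects a different amount of smoothing for each dyadic rank and merges the resulting fits.

The second is a risk bound with a separate bias–variance trade-off for each singular value (Theorem 1). It implies (2) for all $p$ at once, without (1). A bound at least as good as (2) also holds for the original estimator, again without (1) or any rank restriction (Theorem 2). That estimator can nevertheless lose a power of $n$ (Proposition 7).

The third is a matching lower bound for arbitrary spectra (Theorem 3). It gives exact minimax rates under polynomial decay (Corollary 6).

**Outline.** Section 2 defines the estimator. Section 3 states and discusses the bounds, and Section 4 transfers them to structured prediction. The main proofs are in Appendix A.

## 2 Problem Setting and Proposed Estimator

**Vector-valued least-squares regression.** Let $\mathcal Y$ and $\mathcal H_x$ be separable real Hilbert spaces. Let $\phi:\mathcal X\to\mathcal H_x$ be the feature map of a kernel, with $\|\phi(x)\|\le\kappa$. We observe $n\ge2$ independent copies $(x_i,y_i)$ of $(x,y)$ and write

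$$h^*(x)=\mathbb E[y\mid x],\qquad \epsilon=y-h^*(x),\qquad \mathcal E(h)=\mathbb E_x\|h(x)-h^*(x)\|^2 .$$

We use $(a\otimes b)u=\langle b,u\rangle a$ and set $C=\mathbb E[\phi(x)\otimes\phi(x)]$, $M=\mathbb E[h^*(x)\otimes h^*(x)]$ and $E=\mathbb E[\epsilon\otimes\epsilon]$. The empirical version of $C$ is $C_n$. For operators, $\|\cdot\|$ is the operator norm. Unless stated otherwise, $c$ and the constants in $\lesssim$ are universal.

**Related works in reduced-rank regression.** For $g=G\phi$, let

$$M_n(g)=\frac1n\sum_ig(x_i)\otimes g(x_i)=GC_nG^*,\qquad [g]_p=\hat Pg,$$

where $\hat P$ projects onto the $p$ leading eigenvectors of $M_n(g)$, omitting those with eigenvalue zero. If $\hat h_\lambda$ is kernel ridge regression, then $[\hat h_\lambda]_p$ is the estimator of Brogat-Motte et al. (2022) with its two ridge parameters equal. It descends from Izenman (1975) and Mukherjee and Zhu (2011).

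Bunea et al. (2011) prove fixed-design oracle inequalities for rank selection with white noise. Our proof of Theorem 2 follows their approach through the singular values of the noise. For infinite-dimensional outputs, Luise et al. (2019) study trace-norm regularization and Kostic et al. (2022) study rank constraints. Li et al. (2024) and Meunier et al. (2024) obtain optimal rates under input regularity, but these rates do not reflect the shape of the output spectra.

Jin et al. (2023) and Chen and Sanz-Alonso (2026) already vary the regularization across output scales. Their scales are those of Sobolev-type spaces with polynomial spectra. Here the relevant directions are unknown singular vectors of the target, and the spectra are arbitrary.

**Proposed least-squares estimator.** Fix $\delta\in(0,1/4]$ and set

$$\Lambda=\log(8n/\delta),\qquad\lambda_0=160\kappa^2\Lambda/n,\qquad c_0=2400 .$$

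Let $N$ be the number of eigenvalues of $C_n$ that are at least $\lambda_0$. For $0\le K\le N$, let $\Pi_K$ project onto the first $K$ eigenvectors of $C_n$. Principal component regression with $K$ components is

$$g_K=\Big(\frac1n\sum_iy_i\otimes\phi(x_i)\Big)C_n^\dagger\Pi_K\phi,\qquad g_0=0 .$$

Given nonnegative nonincreasing sequences $(v_j)$ and $(\tau_j)$, specified in Section 3.1, define

$$V_{j,K}=\frac{Kv_j+\tau_j}{n}\,\mathbf 1_{\{K\ge j\}}. \tag{3}$$

Let $L$ be the least integer with $2^L>n$. For $0\le\ell\le L$ and $j=2^\ell$, let $K_\ell$ be the least $K\in\{0,\dots,N\}$ such that

$$\mu_{2j-1}\big(M_n(g_{K'}-g_K)\big)\le4c_0V_{j,K'}\qquad\text{for all }K<K'\le N. \tag{4}$$

The estimator is

$$\tilde h=\sum_{\ell=0}^{L-1}\big[g_{K_\ell}-g_{K_{\ell+1}}\big]_{12\cdot2^\ell}. \tag{5}$$

**Remark.** Rule (4) is the method of Lepski (1990), with a singular value in place of a norm. Compressing the increments of a telescoping sum is an idea from multilevel approximation, see for instance Ballani et al. (2017). The cutoffs $K_\ell$ need not be monotone. The estimator can be computed from the input and output Gram matrices with $O(n^2)$ eigendecompositions of size at most $n$.

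## 3 Theoretical Analysis

### 3.1 Assumptions

**Assumption 1 (attainable case).** $h^*=H\phi$ with $\|H\|_{\rm HS}<\infty$.

**Assumption 2 (noise).** There is a positive trace-class operator $\Sigma$ with $\mu_j(\Sigma)\le v_j$ for all $j$, such that one of the following holds almost surely.

- **(B)** $\|\epsilon\|\le Q$ and $\mathbb E[\epsilon\otimes\epsilon\mid x]\preceq\Sigma$. We then take $\tau_j=Q^2\Lambda^2$.
- **(G)** $\mathbb E[\exp\langle u,\epsilon\rangle\mid x]\le\exp(\langle u,\Sigma u\rangle/2)$ for all $u$, and $(v_j)$ is summable. We then take $\tau_j=\bar v_j+v_j\log(1/\delta)$, where $\bar v_j=\sum_{l\ge j}v_l$.

We speak of the *independent bounded setting* when $\epsilon$ is independent of $x$ and both $\|\epsilon\|$ and $\|h^*(x)\|$ are at most $Q$. This is the setting of (2), with $Q=2\sup\|y\|$, and (B) holds with $\Sigma=E$. In this setting the $v_j$ need not be known. We replace them by

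$$\hat v_j=8\mu_j(\hat E)+4t_0,\qquad t_0=\frac{2\cdot10^4Q^2\Lambda^2}{n}, \tag{6}$$

where $\hat E=\frac1n\sum_i(y_i-g_N(x_i))\otimes(y_i-g_N(x_i))$. The estimator then uses only the data, $\kappa$, $Q$ and $\delta$.

### 3.2 Main Results

**Theorem 1 (Learning bounds).** Under Assumptions 1 and 2, with probability at least $1-2\delta$,

$$\mathcal E(\tilde h)\lesssim\sum_{j\ge1}\min\Big\{\mu_j(M),\ \inf_{K\ge0}\big[V_{j,K}+\mu_j(HH^*)\,\mu_{K+1}(C)\big]\Big\}+\frac{\kappa^2\|H\|_{\rm HS}^2\Lambda}{n}. \tag{7}$$

In the independent bounded setting, the estimator run with (6) satisfies (7) with $v_j=\mu_j(E)$ and $\tau_j=Q^2\Lambda^2$, with probability at least $1-4\delta$.

**Sketch of the proof.** Let $j=2^\ell$. After removal of an operator of rank less than $4j$, the error of $g_{K_\ell}$ is controlled in operator norm by the $j$-th trade-off in (7). The difference of two consecutive fits is therefore nearly of low rank, so truncating it costs little. After truncation, the levels below $\ell$ have total rank $O(2^\ell)$. Hence (5) inherits the accuracy of every level. The complete proof is in Appendices A.2–A.4.

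**Theorem 2 (Single-level estimator).** Let Assumptions 1 and 2(B) hold and fix $\lambda\ge\lambda_0$. With probability at least $1-2\delta$, for all $p\ge1$,

$$\mathcal E([\hat h_\lambda]_p)^{1/2}\le\Big(3\sum_{j>p}\mu_j(M)\Big)^{1/2}+c\Big(\lambda\|H\|_{\rm HS}^2+\frac{\kappa^2\sum_{j\le p}v_j}{n\lambda}+\frac{pQ^2\Lambda^2}{n}\Big)^{1/2}.$$

To compare with (2), take $v_j=\mu_j(E)$ and $\lambda=\max\{\lambda_0,\sqrt{S_p(E)/n}\}$, and note that

$$\sum_{j>p}\mu_j(M)\le\operatorname{Tr}(M^\alpha)\,\mu_{p+1}(M)^{1-\alpha}. \tag{8}$$

This gives (2) for every $p$ and every $\alpha\in[0,1]$, with no logarithm on the term $\sqrt{S_p(E)/n}$.

For the lower bound, let $(m_j)$, $(r_j)$, $(\gamma_j)$ and $(v_j)$ be any nonnegative, nonincreasing, summable sequences with $\sum\gamma_j\le\kappa^2$. Take $\mathcal Y=\ell^2$, let $\mathcal X$ be the ball of radius $\kappa$ in $\ell^2$, and let $\phi(x)=x$. Let $\mathcal F$ be the set of laws satisfying Assumptions 1 and 2(G) and

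$$\mu_j(M)\le m_j,\qquad\mu_j(HH^*)\le r_j,\qquad\mu_j(C)\le\gamma_j\qquad(j\ge1).$$

The minimax risk $\mathcal M_n(\mathcal F)$ is the infimum of the $t$ for which some estimator has $\mathbb P(\mathcal E>t)\le1/20$ throughout $\mathcal F$. Define

$$\Psi_n=\sum_{j\ge1}\min\Big\{m_j,\ \inf_{K\ge0}\Big[\frac{Kv_j+\bar v_j}{n}\mathbf 1_{\{K\ge j\}}+r_j\gamma_{K+1}\Big]\Big\}.$$

**Theorem 3 (Minimax risk).** For all such sequences and all $n\ge2$,

$$\Psi_n\lesssim\mathcal M_n(\mathcal F)\lesssim\Psi_n+\frac{\kappa^2\log n}{n}\sum_jr_j .$$

The lower bound uses only laws with $\epsilon$ independent of $x$ and $\|\epsilon\|^2\le\sum_jv_j$. Suppose further that $m_j\le r_j\gamma_j$ and $r_j\le c_2m_j^{1-\beta}$ for all $j$, with $\beta\in[0,1)$. Then these laws also satisfy the output source condition $HH^*\preceq9c_2M^{1-\beta}$.

The $j$-th component can thus be discarded at cost $m_j$, or it can be learned. Learning it costs $\bar v_j/n$ for its output direction, plus a scalar regression trade-off at noise level $v_j$. The estimator does not know $m$, $r$ or $\gamma$.

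### 3.3 Polynomial Eigenvalue Decay Rates

Bound (2) makes no assumption on the spectrum of $C$, so we first eliminate $C$ from (7).

**Corollary 4 (No capacity condition).** In case (B), on the events of Theorem 1,

$$\mathcal E(\tilde h)\lesssim\sum_j\min\Big\{\mu_j(M),\ \kappa\sqrt{\frac{\mu_j(HH^*)\,v_j}{n}}+\frac{Q^2\Lambda^2}{n}\Big\}+\frac{\kappa^2\|H\|_{\rm HS}^2\Lambda}{n}.$$

*Proof.* Use $\mu_{K+1}(C)\le\kappa^2/(K+1)$ and take $K=\lfloor\kappa\sqrt{n\mu_j(HH^*)/v_j}\rfloor$. If $v_j=0$, let $K\to\infty$. ∎

Splitting this sum at any $p$ recovers (2), by (8) and the Cauchy–Schwarz inequality $\sum_{j\le p}\sqrt{\mu_j(HH^*)\mu_j(E)}\le\|H\|_{\rm HS}\sqrt{S_p(E)}$. That last step can lose a factor $\sqrt p$.

**Corollary 5 (Statistical gain).** Consider the independent bounded setting under Assumption 1. Let $s,e>1$ and $0\le\beta<1-1/s$, and suppose that

$$\mu_j(M)\le Aj^{-s},\qquad Bj^{-e}/\theta\le\mu_j(E)\le Bj^{-e},\qquad HH^*\preceq c_2M^{1-\beta}.$$

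With probability at least $1-4\delta$, the estimator run with (6) satisfies

$$\mathcal E(\tilde h)\le c'\Big(\sqrt{\frac{\theta(e-1)\operatorname{Tr}E}{n}}+\Big(\frac{\Lambda^2}{n}\Big)^{1-1/s}+\frac\Lambda n\Big),$$

where $c'$ depends only on $A,s,\beta,c_2,\kappa,Q$.

*Proof.* We have $\mu_j(HH^*)\le c_2A^{1-\beta}j^{-s(1-\beta)}$ with $s(1-\beta)>1$. This bounds $\|H\|_{\rm HS}$ and gives $\sum_j\sqrt{\mu_j(HH^*)\mu_j(E)}\le c'\sqrt B$. Next, $\operatorname{Tr}E\ge B/(\theta(e-1))$. Finally, comparison with an integral gives $\sum_j\min(Aj^{-s},u)\le\frac s{s-1}A^{1/s}u^{1-1/s}$. Apply Corollary 4. ∎

For $s>2$, this improves on the ridge bound $\sqrt{\operatorname{Tr}E/n}$ by a factor of order $\sqrt{e-1}$ for all large $n$. The corresponding bound of Brogat-Motte et al. has an extra factor $\log^{5/2}n$, which eventually cancels the gain. It also has the slower second term $n^{-(1-2/s)/(1+\beta)}$, so their gain requires $\beta<1-4/s$.

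When the noise is spread over many directions, the exponent itself improves.

**Corollary 6 (Exact rates).** Let $1<b\le s\beta<s-1$ with $s(1-\beta)\ne b+1$. Let $v_j=D^{-1}\mathbf 1_{\{j\le D\}}$ for an integer $D\ge n^{1/(s-1)}$. On the spaces of Theorem 3 with $\kappa^2=\sum_jj^{-b}$, let $\mathcal G$ be the set of laws satisfying Assumptions 1 and 2(G) and

$$\mu_j(M)\le j^{-s},\qquad\mu_j(C)\le j^{-b},\qquad HH^*\preceq9M^{1-\beta}.$$

Then, with constants depending only on $s,b,\beta$,

$$\mathcal M_n(\mathcal G)\asymp n^{-(1-1/s)}+(nD)^{-\min\left\{\frac b{b+1},\ \frac{b(1-1/s)}{b+\beta}\right\}} .$$

*Proof.* Take $m_j=j^{-s}$, $r_j=j^{-s(1-\beta)}$ and $\gamma_j=j^{-b}$. The last part of Theorem 3 gives $\mathcal M_n(\mathcal G)\gtrsim\Psi_n$. Since $\mu_j(HH^*)\le9r_j$ on $\mathcal G$, we also have $\mathcal M_n(\mathcal G)\lesssim\Psi_n+\log n/n$.

The terms of $\Psi_n$ with $j>D$ vanish. For $j\le D$, any $K<j$ costs at least $m_j$, while $Kv_j+\bar v_j\asymp1+K/D$ for $K\ge j$. Optimizing over $K$ and writing $a=s(1-\beta)/(b+1)$ gives

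$$\Psi_n\asymp\sum_{j\le D}\min\{j^{-s},n^{-1}\}+\sum_{j\le D}\min\{j^{-s},\,j^{-a}(nD)^{-b/(b+1)}\}.$$

The first sum has order $n^{-(1-1/s)}$, which absorbs $\log n/n$. If $a>1$, the second has order $(nD)^{-b/(b+1)}$. If $a<1$, it has order $j_*^{1-s}$, where $j_*=(nD)^{b/(s(b+\beta))}\le D$ is the crossing point. ∎

This rate is polynomially faster than the usual ridge guarantee $n^{-b/(b+1)}$. The next result separates the two reduced-rank estimators themselves.

**Proposition 7 (One level is not enough).** For each $n\ge2$ there is a problem in the independent bounded setting, with $\kappa=Q=1$ and $\|H\|_{\rm HS}^2\le3$, on which the following hold.

- For every fixed $p$ and $\lambda>0$, and every data-dependent orthogonal projection $\hat P$ of rank $p$, we have $\mathbb E\,\mathcal E(\hat P\hat h_\lambda)\ge n^{-1/2}/7$.
- With $v_j=\mu_j(E)$ and $\delta=n^{-3}$, we have $\mathbb E\,\mathcal E(\tilde h)\lesssim n^{-7/12}$.

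**Take-home message.** Rank reduction needs no alignment condition to satisfy (2). To benefit fully from output regularity, the amount of smoothing must vary with the rank.

## 4 Application to Structured Prediction

Let $\mathcal Z$ be a finite set of structured outputs, embedded by $\psi:\mathcal Z\to\mathcal Y$, and put $y=\psi(z)$. Let $f^*$ minimize $R(f)=\mathbb E\|\psi(f(x))-\psi(z)\|^2$. We decode by $\tilde f(x)\in\arg\min_z\|\tilde h(x)-\psi(z)\|$.

The comparison argument of Ciliberto et al. (2016) applies. By the definition of $\tilde f$, at every $x$,

$$\|\psi(\tilde f)-h^*\|^2-\|\psi(f^*)-h^*\|^2\le2\langle\psi(\tilde f)-\psi(f^*),\,\tilde h-h^*\rangle .$$

Integrating gives

$$R(\tilde f)-R(f^*)\le4\max_z\|\psi(z)\|\;\mathcal E(\tilde h)^{1/2}.$$

Our upper bounds therefore transfer to the structured predictor. Assumption 2 allows the noise to depend on $x$, as it usually does in this application.

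## 5 Conclusion

For sub-Gaussian noise, one formula describes the minimax risk for arbitrary spectra, up to a universal factor and a term of order $\log n/n$. A polynomial-time estimator attains it adaptively, and in the setting of Brogat-Motte et al. (2022) it improves their bound without tuning.

We do not claim that the additive term is sharp, or that $\tau_j=Q^2\Lambda^2$ is sharp for noise that is only bounded. The lower bound does not impose the third condition in (1). The numerical constants were chosen for ease of proof.

## Appendix A. Proofs of the Learning Bounds

Sections A.1–A.4 prove Theorem 1. Sections A.5, A.6 and A.7 prove Theorem 2, Theorem 3 and Proposition 7. Section A.8 contains the external results (F1)–(F5) and two concentration lemmas.

### A.1 Notations and Definitions

Let $\sigma_j(A)$ be the singular values of $A$, and let $[A]_q$ be its singular value decomposition truncated to rank $q$. Put $\|A\|_{(q)}=\sigma_{q+1}(A)$. This is the operator-norm distance from $A$ to the operators of rank at most $q$, so

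$$\|A+B\|_{(q+q')}\le\|A\|_{(q)}+\|B\|_{(q')}. \tag{9}$$

For positive trace-class $A$ and $B$, monotonicity of eigenvalues and additivity of the trace give

$$\mu_j(A+B)=\mu_j(A)+\eta_j,\qquad\eta_j\ge0,\qquad\sum_j\eta_j=\operatorname{Tr}B. \tag{10}$$

Let $a_i=n^{-1/2}(C_n^\dagger)^{1/2}\Pi_N\phi(x_i)$, so that $\sum_ia_i\otimes a_i=\Pi_N$. Define

$$T=HC_n^{1/2}\Pi_N,\qquad\Xi=n^{-1/2}\sum_i\epsilon_i\otimes a_i,\qquad Y=T+\Xi=n^{-1/2}\sum_iy_i\otimes a_i .$$

Under the map $G\phi\mapsto GC_n^{1/2}$, the fit $g_K$ becomes $Y\Pi_K$, and $[\cdot]_p$ becomes singular value truncation. Hence $\tilde h=\tilde H\phi$ with $\tilde H=\tilde H\Pi_N$ and

$$\tilde T:=\tilde HC_n^{1/2}=\sum_{\ell<L}[A_\ell-A_{\ell+1}]_{12\cdot2^\ell},\qquad A_\ell=Y\Pi_{K_\ell}.$$

By Lemma 10, with probability at least $1-\delta$,

$$C\preceq2C_n+\lambda_0I,\qquad C_n\preceq\tfrac32C+\tfrac12\lambda_0I. \tag{11}$$

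### A.2 Singular Values of the Noise

**Lemma 8.** With probability at least $1-\delta$, we have $\sigma_j(\Xi\Pi_K)^2\le c_0V_{j,K}$ for all $j\ge1$ and $K\le N$.

*Proof.* Condition on the inputs. If $j>K$, both sides vanish. Otherwise let $P_j$ project onto the orthogonal complement of the first $j-1$ eigenvectors of $\Sigma$. Then

$$n\,\sigma_j(\Xi\Pi_K)^2\le\|X\|^2,\qquad X=\sum_iP_j\epsilon_i\otimes\Pi_Ka_i .$$

The operator $\Sigma_j=P_j\Sigma P_j$ has norm at most $v_j$ and trace at most $\bar v_j$.

**Case (B).** Apply Lemma 11 with $\sigma^2=v_j$ and $d=K$, and take a union bound over at most $n^2$ pairs.

**Case (G).** If $v_j=0$, then $X=0$. Otherwise fix a unit vector $u$ in the range of $\Pi_K$. The vector $w=Xu$ satisfies (G) with $\Sigma_j$, because $\sum_i\langle a_i,u\rangle^2=1$.

We use Gaussian linearization, as in Hsu et al. (2012). With $\vartheta=1/(2v_j)$ and an independent standard Gaussian vector $g$,

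$$\mathbb E\exp\frac{\vartheta\|w\|^2}2=\mathbb E\exp(\sqrt\vartheta\langle g,w\rangle)\le\det(I-\vartheta\Sigma_j)^{-1/2}\le\exp(\vartheta\bar v_j).$$

In infinite dimension, apply this to finite-dimensional projections of $w$ and use monotone convergence. Thus $\mathbb P(\|w\|^2>2\bar v_j+4v_jt)\le\exp(-t)$.

Take $t=3K+\log(1/\delta)$ and a $1/2$-net of the unit sphere with at most $5^K$ points. This gives $\|X\|^2\le48(Kv_j+\tau_j)$ outside an event of probability $4^{-K}\delta$. Since $\sum_KK4^{-K}<1$, a union bound over $j\le K$ concludes. ∎

### A.3 A Deterministic Oracle Inequality

**Lemma 9.** Run the estimator with any array $V$ of the form (3), possibly data-dependent. If $\sigma_j(\Xi\Pi_K)^2\le c_0V_{j,K}$ for all $j$ and all $K\le N$, then

$$\|\tilde T-T\|_{\rm HS}^2\lesssim\sum_j\min_{0\le K\le N}\big[V_{j,K}+\sigma_j(T(I-\Pi_K))^2\big].$$

*Proof.* Put $\nu_{j,K}=\sqrt{c_0V_{j,K}}$ and

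$$d_j=\min_{0\le K\le N}\max\{\nu_{j,K},\ \sigma_j(T(I-\Pi_K))\}.$$

The sequence $(d_j)$ is nonincreasing. It suffices to bound the squared error by $c\sum_jd_j^2$.

**One level.** Let $j=2^\ell$, and let $K^*$ be the largest $K\le N$ with $\nu_{j,K}\le d_j$. It is at least the minimizer defining $d_j$, so $\sigma_j(T(I-\Pi_{K^*}))\le d_j$. For $K^*<K'\le N$, inequality (9) gives

$$\|Y(\Pi_{K'}-\Pi_{K^*})\|_{(2j-2)}\le d_j+\nu_{j,K'}\le2\nu_{j,K'}.$$

So $K^*$ passes test (4), and $K_\ell\le K^*$. Since $K_\ell$ also passes the test, $\|Y\Pi_{K^*}-A_\ell\|_{(2j-2)}\le2d_j$. Moreover, $Y\Pi_{K^*}-T=\Xi\Pi_{K^*}-T(I-\Pi_{K^*})$ gives $\|Y\Pi_{K^*}-T\|_{(2j-2)}\le2d_j$. Therefore

$$\|A_\ell-T\|_{(4(2^\ell-1))}\le\Delta_\ell:=4d_{2^\ell}\qquad(0\le\ell\le L). \tag{12}$$

**Merging the levels.** Since $2^L>n$, test (4) always passes at level $L$, so $A_L=0$. Write $A_i-A_{i+1}=B_i+R_i$ with $B_i=[A_i-A_{i+1}]_{12\cdot2^i}$. By (9) and (12), $\|R_i\|\le\Delta_i+\Delta_{i+1}$. For every $\ell\le L$, telescoping gives

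$$\tilde T-T=\sum_{i<\ell}B_i+(A_\ell-T)-\sum_{i=\ell}^{L-1}R_i .$$

The first sum has rank at most $12(2^\ell-1)$. Hence

$$\|\tilde T-T\|_{(16(2^\ell-1))}\le2\sum_{i=\ell}^L\Delta_i .$$

**Summation.** The error has rank at most $n$. Group its singular values into consecutive blocks of length $16\cdot2^\ell$. Young's convolution inequality then gives

$$\|\tilde T-T\|_{\rm HS}^2\le64\sum_{\ell}\Big(\sum_{i\ge\ell}2^{(\ell-i)/2}\,2^{i/2}\Delta_i\Big)^2\le\frac{64}{(1-2^{-1/2})^2}\sum_i2^i\Delta_i^2 .$$

Finally, $\sum_i2^id_{2^i}^2\le2\sum_jd_j^2$ by monotonicity. ∎

### A.4 Proof of Theorem 1

Work on the events of (11) and Lemma 8.

**From empirical to population error.** By (11) and the definition of $N$, we have $C\preceq3C_n\Pi_N+3\lambda_0(I-\Pi_N)$. Since $\tilde H=\tilde H\Pi_N$,

$$\mathcal E(\tilde h)=\|(\tilde H-H)C^{1/2}\|_{\rm HS}^2\le3\|\tilde T-T\|_{\rm HS}^2+3\lambda_0\|H\|_{\rm HS}^2 .$$

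**Bounding the oracle terms.** Let $O_j$ be the $j$-th minimum in Lemma 9. Taking $K=0$ and using (11) and (10),

$$O_j\le\mu_j(HC_nH^*)\le\tfrac32\mu_j(M)+\eta_j,\qquad\sum_j\eta_j=\tfrac12\lambda_0\|H\|_{\rm HS}^2 .$$

For $K\le N$, we have $\sigma_j(T(I-\Pi_K))^2\le\mu_j(HH^*)\mu_{K+1}(C_n)$. Hence

$$O_j\le V_{j,K}+\mu_j(HH^*)\big(\tfrac32\mu_{K+1}(C)+\tfrac12\lambda_0\big).$$

This also holds for $K>N$, because $O_j\le V_{j,N}\le V_{j,K}$. Taking the better bound for each $j$ and summing proves (7).

**Estimated noise levels.** Consider now the independent bounded setting. Let $\mathbf Y,\mathbf F,\mathbf Z:\mathbb R^n\to\mathcal Y$ have columns $y_i$, $h^*(x_i)$ and $\epsilon_i$. The Gram matrix $U$ of the $a_i$ is a projection of rank $N$, and

$$\hat E=\tfrac1n\mathbf Y(I-U)\mathbf Y^*,\qquad\tfrac1n\mathbf F(I-U)\mathbf F^*=HC_n(I-\Pi_N)H^*\preceq\lambda_0HH^* .$$

By Lemma 10, with probability at least $1-\delta$,

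$$\tfrac12(E-t_0I)\preceq\tfrac1n\mathbf Z\mathbf Z^*\preceq\tfrac12(3E+t_0I).$$

Using $(A+B)(A+B)^*\preceq2AA^*+2BB^*$, we obtain

$$\hat E\preceq3E+2\lambda_0HH^*+t_0I. \tag{13}$$

For the reverse comparison, let $U'$ project onto the span of the range of $U$ and the first $\lfloor n/640\rfloor$ right singular vectors of $\mathbf F$. It depends only on the inputs. Since $\Lambda>4$, we have $N\le\kappa^2/\lambda_0\le n/640$, so $\operatorname{rank}U'\le n/320$. Also $\|\mathbf F(I-U')\|^2\le640Q^2$, because $\|\mathbf F\|_{\rm HS}^2\le nQ^2$.

Conditionally on the inputs, apply Lemma 11 to the vectors $(E+t_0I)^{-1/2}\epsilon_i$ and the columns of $U'$. With probability at least $1-\delta$,

$$\|(E+t_0I)^{-1/2}\mathbf ZU'\|^2\le\frac n8+\frac{2400Q^2\Lambda^2}{t_0}\le\frac n4 .$$

Combining these facts with $\mathbf Z=\mathbf Y-\mathbf F$ gives

$$\tfrac14(E-3t_0I)\preceq\tfrac1n\mathbf Z(I-U')\mathbf Z^*\preceq2\hat E+\frac{1280Q^2}{n}I .$$

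Thus $E\preceq8\hat E+4t_0I$, and $\hat v_j\ge\mu_j(E)$.

Let $\hat V$ and $V$ be the arrays (3) built from $\hat v_j$ and $\mu_j(E)$. Since $\hat V\ge V$, Lemma 9 applies to $\hat V$. By (13) and (10),

$$\hat v_j\le24\mu_j(E)+12t_0+8\eta_j',\qquad\sum_j\eta_j'=2\lambda_0\|H\|_{\rm HS}^2 .$$

For $K\le N\le n$, this gives $\hat V_{j,K}\lesssim V_{j,K}+\eta_j'$, since $t_0\lesssim\tau_j/n$. The extra terms are absorbed in the remainder of (7). The total failure probability is at most $4\delta$. ∎

### A.5 Proof of Theorem 2

Write $C_\lambda=C_n+\lambda I$ and $\hat h_\lambda=H_\lambda\phi$, where $H_\lambda=(\frac1n\sum_iy_i\otimes\phi(x_i))C_\lambda^{-1}$. Then

$$G:=(H_\lambda-H)C_\lambda^{1/2}=\Xi_\lambda-\lambda HC_\lambda^{-1/2},\qquad\Xi_\lambda=\frac1n\sum_i\epsilon_i\otimes C_\lambda^{-1/2}\phi(x_i).$$

**Regression error on a subspace.** Argue as in case (B) of Lemma 8 with the vectors $n^{-1/2}C_\lambda^{-1/2}\phi(x_i)$, for which $d\le\kappa^2/\lambda$. With probability at least $1-\delta$, for all $j$,

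$$n\,\sigma_j(\Xi_\lambda)^2\le c_0(v_j\kappa^2/\lambda+Q^2\Lambda^2).$$

Every orthogonal projection $P$ of rank at most $2p$ therefore satisfies

$$\|PG\|_{\rm HS}\le\varrho:=\sqrt\lambda\|H\|_{\rm HS}+\Big(\frac{2c_0}{n}\sum_{j\le p}\Big(\frac{v_j\kappa^2}\lambda+Q^2\Lambda^2\Big)\Big)^{1/2}.$$

On the event (11), it follows that $\|\hat P(H_\lambda-H)C^{1/2}\|_{\rm HS}\le\sqrt2\varrho$.

**Reconstruction error.** Let $A=H_\lambda C_n^{1/2}$ and $T_0=HC_n^{1/2}$. Let $P_0$ project onto the $p$ leading eigenvectors of $M$, and let $U$ project onto the sum of the ranges of $\hat P$ and $P_0$.

Since $\|\hat PA\|_{\rm HS}\ge\|P_0A\|_{\rm HS}$, we have $\|(U-\hat P)A\|_{\rm HS}\le\|(U-P_0)A\|_{\rm HS}$. Replacing $A$ by $T_0$ changes each side by at most $\varrho$. Adding the common orthogonal component $(I-U)T_0$ gives

$$\|(I-\hat P)T_0\|_{\rm HS}\le\|(I-P_0)T_0\|_{\rm HS}+2\varrho .$$

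Using both inequalities in (11),

$$\|(I-\hat P)HC^{1/2}\|_{\rm HS}\le\Big(3\sum_{j>p}\mu_j(M)\Big)^{1/2}+2\sqrt2\varrho+2\sqrt{\lambda_0}\|H\|_{\rm HS}.$$

Adding the two errors proves the theorem. ∎

### A.6 Proof of Theorem 3

The upper bound is Theorem 1 with $\delta=1/40$.

For the lower bound, assume $\Psi_n>0$. Replacing $m_j$ by $\min(m_j,r_j\gamma_j)$ shrinks $\mathcal F$. It leaves $\Psi_n$ unchanged, as the choice $K=j-1$ shows. So we may assume $m_j\le r_j\gamma_j$. We use the convention $0/0=0$.

**Step 1: two sources of error.** Let $J=\{j:\bar v_j\ge jv_j>0\}$, and set

$$t_j=\max_{K\ge j}\min\{m_j,\ Kv_j/n,\ r_j\gamma_K\},\qquad t_j'=\min\{m_j,\bar v_j/n\}\,\mathbf 1_{\{j\in J\}}.$$

Let $k_j\ge j$ attain the maximum. We claim that the $j$-th term of $\Psi_n$ is at most $3t_j+t_j'$.

This is clear if $t_j=m_j$ or $v_j=0$. Otherwise $\min(Kv_j/n,r_j\gamma_K)\le t_j$ for every $K\ge j$. Since $r_j\gamma_j\ge m_j>t_j$, we get $jv_j/n\le t_j$. The largest $K$ with $Kv_j/n\le t_j$ then satisfies $K\ge j$ and $r_j\gamma_{K+1}\le t_j$. So the term is at most $2t_j+\min(m_j,\bar v_j/n)$. This last minimum equals $t_j'$ if $j\in J$, and is at most $t_j$ otherwise. The claim follows.

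Consequently, $\sum_jt_j\ge\Psi_n/4$ (case I) or $\sum_jt_j'\ge\Psi_n/4$ (case II).

**Step 2: a hypercube.** Let $c_*\le1/5$ be a positive universal constant, fixed in Step 3. Define nonnegative arrays by

$$\text{I:}\qquad w_{lk}^2=\frac{\mathbf 1_{\{k_l/2<k\le k_l\}}}{\lceil k_l/2\rceil},\qquad\theta_{lk}=c_*\sqrt{t_l}\,w_{lk};$$

$$\text{II:}\qquad w_{lk}^2=\frac{v_l}{\bar v_k}\mathbf 1_{\{k\in J,\ l\ge k\}},\qquad\theta_{lk}=c_*w_{lk}\sqrt{t_k'}.$$

In both cases,

$$\sum_kw_{lk}^2\le4,\qquad\sum_lw_{lk}^2\le4,\qquad w_{lk}^2\le\frac2{\max(l,k)},\qquad\theta_{lk}^2\le\frac{2c_*^2v_l}{n}. \tag{14}$$

In case I, the rows of $(w_{lk}^2)$ sum to one. A nonzero entry is at most $2/k_l$, with $\max(l,k)\le k_l<2k$. So column $k$ has fewer than $2k$ nonzero entries, each at most $2/k$.

In case II, the columns indexed by $J$ sum to one. For $k\in J$ and $l\ge k$, we have $2\bar v_k\ge(l-k+1)v_l+kv_k\ge lv_l$. So row $l$ has at most $l$ nonzero entries, each at most $2/l$.

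The last bound in (14) follows from $t_l\le k_lv_l/n$ and $t_k'\le\bar v_k/n$.

In both cases $\sum\theta_{lk}^2\ge c_*^2\Psi_n/4$. Set all but finitely many $\theta_{lk}$ to zero, keeping $S:=\sum\theta_{lk}^2\ge c_*^2\Psi_n/8$.

Write $D_m=\operatorname{diag}(m_j)$, and similarly for the other sequences. For signs $\omega=(\omega_{lk})$, let

$$\Theta_\omega=(\omega_{lk}\theta_{lk}),\qquad T_\omega=\tfrac12(D_m^{1/2}+\Theta_\omega).$$

Let $\mathbb P_\omega$ be the law of

$$x=(\sqrt{\gamma_k}\,\zeta_k)_k,\qquad y=T_\omega\zeta+(\sqrt{v_l}\,\xi_l)_l .$$

Here all the $\zeta_k$ and $\xi_l$ are independent, the $\zeta_k$ are uniform signs, and the $\xi_l$ have density $f(u)=\cos^2(\pi u/2)$ on $[-1,1]$.

The noise has squared norm at most $\sum_lv_l$. It satisfies (G) with $\Sigma=D_v$ by Hoeffding's lemma. The columns of $T_\omega$ with $\gamma_k=0$ vanish, so

$$C=D_\gamma,\qquad H=T_\omega D_\gamma^{-1/2},\qquad M=T_\omega T_\omega^* .$$

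**Step 3: most vertices lie in $\mathcal F$.** Draw $\omega$ uniformly. In case I, write $\Theta_\omega=D_m^{1/2}W_1$ and $\Theta_\omega D_\gamma^{-1/2}=D_r^{1/2}W_2$. In case II, write $\Theta_\omega=W_3D_m^{1/2}$. Each $W_i$ has entries $\omega_{lk}b_{lk}$ with deterministic $0\le b_{lk}\le c_*w_{lk}$.

By Jensen's inequality, $\mathbb E\|W_i\|$ is at most $\sqrt{\pi/2}$ times its value with standard Gaussians in place of the signs. Apply (F4) to the symmetric dilation of that Gaussian matrix. By (14), its coefficient rows have Euclidean norm at most $2c_*$, and the $q$-th largest row maximum is at most $2c_*/\sqrt q$. Hence $\mathbb E\|W_i\|\lesssim c_*$.

Call $\omega$ *good* if the relevant $W_i$ have norm at most $1/2$. By Markov's inequality, we can fix $c_*$ so that $\omega$ is good with probability at least $24/25$. Let $\omega$ be good.

In case I, $T_\omega=\frac12D_m^{1/2}(I+W_1)$ and $H=\frac12D_r^{1/2}(D'+W_2)$, where $D'=\operatorname{diag}(\sqrt{m_j/(r_j\gamma_j)})$ is a contraction. Therefore

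$$\tfrac1{16}D_m\preceq M\preceq D_m,\qquad HH^*\preceq\tfrac9{16}D_r .$$

In case II, $B=\frac12(I+W_3)$ is a contraction, and

$$M=BD_mB^*,\qquad HH^*\preceq BD_rB^* .$$

In both cases $\mathbb P_\omega\in\mathcal F$. If $r_j\le c_2m_j^{1-\beta}$, these relations and (F5) also give $HH^*\preceq9c_2M^{1-\beta}$.

**Step 4: testing.** We follow Assouad's method (see Tsybakov, 2009). The function $\sqrt f$ lies in $H^1(\mathbb R)$ with $\|(\sqrt f)'\|_2^2=\pi^2/4$. Hence

$$\int\big(\sqrt{f(u-a)}-\sqrt{f(u)}\big)^2du\le\pi^2a^2/4 .$$

Flipping $\omega_{lk}$ shifts only coordinate $l$ of $y$, by $\pm\theta_{lk}\zeta_k$. By (14), the squared Hellinger distance between the two laws of the sample is at most $n\pi^2\theta_{lk}^2/(4v_l)\le\pi^2c_*^2/2<1/4$. Their total variation distance is thus at most $1/2$. Under uniform $\omega$, any guess of $\omega_{lk}$ is wrong with probability at least $1/4$.

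Let $\hat h$ be any estimator. We may take it square-integrable in $x$, since otherwise its risk is infinite. For $\theta_{lk}>0$, let $\hat\omega_{lk}\in\{\pm1\}$ be the sign of $\mathbb E_x[\hat h_l(x)\zeta_k]-\frac12(D_m^{1/2})_{lk}$. Bessel's inequality gives

$$\mathcal E(\hat h)\ge Z/4,\qquad Z=\sum_{l,k}\theta_{lk}^2\,\mathbf 1_{\{\hat\omega_{lk}\ne\omega_{lk}\}}.$$

Since $0\le Z\le S$ and $\mathbb EZ\ge S/4$, we have $\mathbb P(Z\ge S/8)\ge1/7$. As $1/7-1/25>1/10$, some good $\omega$ satisfies

$$\mathbb P_\omega\big(\mathcal E(\hat h)\ge c_*^2\Psi_n/256\big)>1/10 .\qquad∎$$

### A.7 Proof of Proposition 7

Let $D=\lfloor n^{1/6}\rfloor$ and $q=\lceil\sqrt n\rceil$. Take $\mathcal Y=\mathbb R^D$ with standard basis $(u_j)$, and noise uniform on $\{\pm D^{-1/2}\}^D$. The input space consists of three groups, of $1$, $D$ and $q$ points. Each group has mass $1/3$, spread uniformly. The kernel is $\mathbf 1_{\{x=x'\}}$.

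Set $h^*=u_1$ on the first group, $h^*=u_j/D$ at the $j$-th point of the second, and $h^*=u_1/\sqrt q$ on the third. Then

$$HH^*=2u_1\otimes u_1+D^{-2}I,\qquad M\succeq\tfrac13D^{-3}I,\qquad E=I/D .$$

**One level.** If $p<D$, the risk is at least $\mu_D(M)\ge n^{-1/2}/3$. If $p=D$, the estimator is $\hat h_\lambda$. At a point of the third group observed $n_x\ge1$ times, it equals the local sample mean times $a=n_x/(n_x+n\lambda)$. Its conditional mean squared error there is

$$\frac{(1-a)^2}q+\frac{a^2}{n_x}\ge\frac1{q+n_x}.$$

The same lower bound holds when $n_x=0$. By Jensen's inequality, the expected risk is at least $\frac13(q+n/(3q))^{-1}\ge n^{-1/2}/7$.

**Several levels.** We have $\sum_j\sqrt{\mu_j(HH^*)\mu_j(E)}\le3/\sqrt D$. By Corollary 4, with probability at least $1-2n^{-3}$,

$$\mathcal E(\tilde h)\lesssim(nD)^{-1/2}+D\Lambda^2/n\lesssim n^{-7/12}.$$

On every sample, $\|\tilde T\|_{\rm HS}\le L\|Y\|_{\rm HS}\le2L$. Hence $\|\tilde H\|_{\rm HS}^2\le4L^2/\lambda_0$ and $\mathcal E(\tilde h)\lesssim n\log n$. The exceptional event therefore contributes $O(n^{-2}\log n)$ to the expectation. ∎

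### A.8 Auxiliary Results

**(F1)** (Tropp, 2015, Theorem 4.1.1.) For fixed $d_1\times d_2$ matrices $B_i$ and independent uniform signs $\zeta_i$,

$$\mathbb E\Big\|\sum\zeta_iB_i\Big\|\le\sqrt{2\log(d_1+d_2)}\,\max\Big\{\Big\|\sum B_iB_i^*\Big\|,\Big\|\sum B_i^*B_i\Big\|\Big\}^{1/2}.$$

For $n$ rank-one operators between Hilbert spaces, we may take $d_1=d_2=n$.

**(F2)** (Tropp, 2015, Theorem 7.7.1, applied to both tails.) Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le R$ and $\sum\mathbb EX_i^2\preceq W$. For $u\ge\|W\|^{1/2}+R/3$,

$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge u\Big)\le8\frac{\operatorname{Tr}W}{\|W\|}\exp\Big(-\frac{u^2/2}{\|W\|+Ru/3}\Big).$$

**(F3)** (Boucheron et al., 2013, Theorem 6.7.) Let $Z$ be a function of independent variables, and let $Z_i$ be its infimum over the $i$-th variable. If $\sum_i(Z-Z_i)^2\le v$ almost surely, then $\mathbb P(Z>\mathbb EZ+u)\le\exp(-u^2/(2v))$.

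**(F4)** (Latała et al., 2018, Theorem 1.1.) Let $X$ be a symmetric matrix with $X_{ij}=b_{ij}g_{ij}$, where $b_{ij}\ge0$ and the $g_{ij}$, $i\ge j$, are independent standard Gaussians. Let $b_q^*$ be the $q$-th largest row maximum of $(b_{ij})$. Then

$$\mathbb E\|X\|\lesssim\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+\max_qb_q^*\sqrt{\log q}.$$

**(F5)** For $0<a\le1$, the map $A\mapsto A^a$ is monotone on positive operators (Löwner–Heinz). Moreover, $BA^aB^*\preceq(BAB^*)^a$ whenever $\|B\|\le1$ (Hansen, 1980).

The next lemma is standard. We prove it to fix the constants.

**Lemma 10 (Covariance comparison).** Let $z_1,\dots,z_n$ be i.i.d. with $\|z_i\|\le R_0$. Let $A$ and $A_n$ be their population and empirical second-moment operators. If $t\ge10R_0^2\Lambda/n$, then with probability at least $1-\delta$,

$$\tfrac12(A-tI)\preceq A_n\preceq\tfrac12(3A+tI).$$

*Proof.* Let $b=n/(10\Lambda)$ and $z_i'=(A+tI)^{-1/2}z_i$. Then $\|z_i'\|^2\le b$, and $A'=\mathbb E[z_i'\otimes z_i']$ has norm at most $1$ and trace at most $b$.

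Apply (F2) to $X_i=(z_i'\otimes z_i'-A')/n$, with $R=b/n$ and $u=1/2$. For $W$, take $b/n$ times the operator obtained from $A'$ by raising its top eigenvalue to $1$. This gives

$$\mathbb P\Big(\Big\|\sum X_i\Big\|>\tfrac12\Big)\le8(1+b)\exp(-15\Lambda/14)\le\delta .$$

In infinite dimension, apply the argument to increasing finite-dimensional projections of the $z_i'$. The event $\|\sum X_i\|\le1/2$ is the stated comparison. ∎

**Lemma 11 (Bounded noise).** Let $\xi_1,\dots,\xi_n$ be independent and centered, with $\|\xi_i\|\le Q$ and $\mathbb E[\xi_i\otimes\xi_i]\preceq\sigma^2I$. Let $a_i$ be fixed vectors with $\sum a_i\otimes a_i\preceq I$ and $\sum\|a_i\|^2\le d$. With probability at least $1-\delta/n^2$, the operator $X=\sum_i\xi_i\otimes a_i$ satisfies

$$\|X\|^2\le40\sigma^2d+2400Q^2\Lambda^2 .$$

*Proof.* Put $l=\log(2n)\ge1$ and $z=\mathbb E\|X\|^2$.

**Diagonal terms.** We use the argument of Rudelson (1999). For fixed vectors $b_i$, let $F(b)=\mathbb E\|\sum\|b_i\|^2\xi_i\otimes\xi_i\|$. Symmetrization and (F1) give

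$$F(b)\le\sigma^2\sum\|b_i\|^2+2\sqrt{2l}\,Q\max_i\|b_i\|\sqrt{F(b)}.$$

Hence

$$F(b)\le2\sigma^2\sum\|b_i\|^2+8lQ^2\max_i\|b_i\|^2. \tag{15}$$

**Off-diagonal terms.** We use the standard decoupling by a random partition. Let $\mathcal I$ be a uniform random subset of $\{1,\dots,n\}$. Let $X'$ and $X''$ be the partial sums of $X$ over $\mathcal I$ and its complement. Then

$$XX^*=\sum_i\|a_i\|^2\xi_i\otimes\xi_i+4\,\mathbb E_{\mathcal I}[X'X''^*].$$

Condition on $\mathcal I$ and $(\xi_i)_{i\notin\mathcal I}$. We have $X'X''^*=\sum_{i\in\mathcal I}\xi_i\otimes b_i$, where $b_i=X''a_i$ and $\sum_{i\in\mathcal I} b_i\otimes b_i\preceq X''X''^*$. Symmetrization, (F1) and (15) bound the conditional mean of $\|X'X''^*\|$ by

$$2\sqrt{2l}\,\big(2\sigma^2\|X''\|_{\rm HS}^2+9lQ^2\|X''\|^2\big)^{1/2}.$$

Now $\mathbb E\|X''\|_{\rm HS}^2\le Q^2d$, and $\mathbb E\|X''\|^2\le z$ by Jensen's inequality. Therefore

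$$z\le2\sigma^2d+8lQ^2+8\sqrt{2l}\,Q(2\sigma^2d+9lz)^{1/2}\le10\sigma^2d+592\,l^2Q^2+z/2 .$$

So $z\le20\sigma^2d+1184\,l^2Q^2$.

**Concentration.** Let $u$ be a leading right singular vector of $X$. Changing $\xi_i$ within the ball of radius $Q$ lowers $\|X\|$ by at most $2Q|\langle a_i,u\rangle|$. Thus (F3) applies with $v=4Q^2$. With probability at least $1-\delta/n^2$,

$$\|X\|^2\le2z+16Q^2\log(n^2/\delta).$$

Since $l\le\Lambda$ and $\log(n^2/\delta)\le\Lambda^2$, the claim follows. ∎
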